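\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sk}{sk}

\title{Adaptively-structured mixed models are asymptotically normal with a growing basis and an unknown number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptively-structured mixed models estimate their random-effects design functions by penalized likelihood. The estimator is known to be asymptotically normal if the true functions lie in a fixed spline space, their number is known, and the maximization is confined to a compact set. We give a distribution theory without these restrictions. With the right number of components, which can be estimated consistently, smooth functionals such as simple eigenvalues are asymptotically normal at the parametric rate and semiparametrically efficient. The fitted mean and covariance functions are pointwise asymptotically normal at the rate of one-dimensional smoothing, with explicit variances. Over stated ranges of the smoothing parameter, these pointwise limits are unchanged when too many components are fitted, even when their number is unrestricted. We also find the limit distribution of the gap between a fitted individual trajectory and its oracle counterpart.
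\end{abstract}

\section{Introduction}

This paper develops distribution theory for a flexible class of mixed-effects models. There are $d$ independent clusters, and cluster $i$ contributes $n_i$ pairs $(x_{ij},Y_{ij})$ with $x_{ij}\in[0,1]$. The model is
\begin{equation}\label{eq:model}
Y_{ij}=\mu_i(x_{ij})+\epsilon_{ij},\qquad \mu_i(x)=m(x)+\sum_{k=1}^{K_0}u_{ik}f_k(x),
\end{equation}
where the $u_{ik}\sim N(0,1)$ and $\epsilon_{ij}\sim N(0,\sigma_0^2)$ are independent of each other and of the design. The functions $m,f_1,\ldots,f_{K_0}$ are unknown.

Ogden (2024) calls this an adaptively-structured mixed model, and fits it with cubic splines and a penalty on the expected wiggliness of $\mu_i$. Theorem 1 of that paper shows that the estimator is consistent and asymptotically normal when the model is treated as a regular parametric family. We ask for a limit theory that meets three further requirements.
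\begin{enumerate}
\item \emph{Unknown smooth functions.} The true functions should need only finite wiggliness. They should not have to lie in a spline space known to the analyst.\label{req:smooth}
\item \emph{Unrestricted maximization.} The results should apply to the global maximizer, without a compact parameter set, a lower bound on the error variance, or gaps between eigenvalues.\label{req:global}
\item \emph{Unknown number of components.} The results should not rely on knowing $K_0$, and should describe what happens when too many components are fitted.\label{req:rank}
\end{enumerate}

We prove four theorems that together meet these requirements. Theorem~\ref{thm:eff} extends Ogden's theorem to unknown smooth functions and shows that the estimator is efficient. Theorem~\ref{thm:surplus} shows that surplus components have no first-order effect on the fitted mean and covariance. Theorems~\ref{thm:point} and~\ref{thm:traj} give pointwise limit distributions at population and individual level.

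\section{Background}

\subsection{Fixed-basis theory needs a regular parametric model}

Reduced-rank spline models for sparsely observed curves go back to James et al.\ (2000). The theory of Ogden (2024) fixes the basis, the smoothing parameter and the correct number of components. It maximizes over a compact set on which the eigenvalues are distinct and nonzero. A revised version of that paper names a growing basis as a question for future work. Requirement~\ref{req:rank} is a real obstacle in a fixed basis: surplus components put the truth on the boundary of the parameter space, where limits are typically not normal (Self and Liang, 1987).

\subsection{Growing-basis theory for likelihood estimators gives rates}

Paul and Peng (2009) show that a local maximizer of the unpenalized likelihood converges at a nearly optimal rate. They anticipate that an efficient score representation would give a parametric rate for the eigenvalues. Theorem~\ref{thm:eff} supplies such a representation for the penalized estimator. He et al.\ (2024) obtain optimal rates for penalized splines with a fixed number of components and separated eigenvalues, and prove consistency of the global optimizer over a compact set. These results address requirement~\ref{req:smooth} at the level of rates. We know of no earlier pointwise limit distribution or efficiency result for the likelihood estimator in \eqref{eq:model} with a growing basis.

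\subsection{Moment methods cover more models but answer different questions}

Methods that smooth products of responses do not need finite rank. They give asymptotically normal eigenvalues and rate-optimal eigenfunctions (Hall et al., 2006; Zhou et al., 2025; Yan and Yao, 2026), but these results do not concern the information bound. Their pointwise limits for the covariance function have the rate of two-dimensional smoothing, which is $d^{-1/3}$ with two derivatives (Zhang and Wang, 2016). Tensor-product and trace-norm penalties reach the integrated rate $d^{-2/5}$ up to logarithms (Cai and Yuan, 2010; Wong and Zhang, 2019). Under \eqref{eq:model} we obtain the rate $d^{-2/5}$ without logarithms, together with a limit distribution.

Overstating the rank is known to be harmless for some procedures in factor and matrix models (Moon and Weidner, 2015; Choi et al., 2023). Theorem~\ref{thm:surplus} is a result of this kind, but here the cause is the smoothing penalty.

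\section{The estimator and its information}

\subsection{Maximize the penalized likelihood without restrictions}

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_\infty$ for the supremum norm. For scalar or vector functions on $[0,1]$, let
\[
w(g,\tilde g)=\int_0^1 g''(x)^\T\tilde g''(x)\,dx,\qquad w(g)=w(g,g),\qquad (g\otimes\tilde g)(x,x')=g(x)^\T\tilde g(x').
\]
The Sobolev space $H^2$ has squared norm $\|g\|^2+w(g)$. Put $f=(f_1,\ldots,f_{K_0})^\T$, $\bar f=(m,f^\T)^\T$ and $C=f\otimes f$.

Let $\mathcal S_d$ be a space of cubic splines, of dimension $n_B$. A candidate with $K$ components is $\theta=(g_0,g,\sigma^2)\in\mathcal S_d\times\mathcal S_d^K\times(0,\infty)$. Its log-likelihood $\ell(\theta)$ is that of \eqref{eq:model} with $(g_0,g,\sigma^2)$ in place of $(m,f,\sigma_0^2)$. Ogden's criterion is
\[
\ell_p(\theta)=\ell(\theta)-\frac{\gamma}{2\sigma^2}w_E(\theta),\qquad w_E(\theta)=w(g_0)+w(g).
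\]
Let $(\hat m_K,\hat g_K,\hat\sigma_K^2)$ be any global maximizer, and write
\[
\hat C_K=\hat g_K\otimes\hat g_K,\qquad \hat\phi_K=(\hat m_K,\hat C_K,\hat\sigma_K^2),\qquad \phi_0=(m,C,\sigma_0^2).
\]
Rotating $g$ changes neither $\ell_p$ nor $g\otimes g$, so Ogden's orthogonality constraint has no effect on $\hat\phi_K$. Taking $K=n_B$ leaves the rank unrestricted.

\subsection{Describe the information and its local part}

Consider perturbations $\xi=(\xi_m,\xi_C,\xi_\sigma)$ of $\phi_0$, with $\xi_C$ symmetric. The norm of a triple is the sum of the norms of its parts, and a kernel $\Gamma$ is identified with $(0,\Gamma,0)$. Let $\dot\ell_i[\xi]$ be the score of cluster $i$ at $\phi_0$ in direction $\xi$, and let $\cI(\xi,\zeta)=E(\dot\ell_i[\xi]\dot\ell_i[\zeta])$.

A perturbation of $(\bar f,\sigma_0^2)$ is an element $v=(\bar v,v_\sigma)$ of $\cV=(H^2)^{1+K_0}\times\mathbb R$, where $\bar v=(v_0,v_+^\T)^\T$. Its first-order effect on $\phi_0$ is
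\[
Tv=(v_0,\ f\otimes v_++v_+\otimes f,\ v_\sigma).
\]

Let $F_i$ have rows $f(x_{ij})^\T$, and let $P=(F_iF_i^\T+\sigma_0^2I)^{-1}$, with first column $P_1$. The information about $\bar f(x)$ carried by observations at $x$ is described by
\begin{equation}\label{eq:J}
J(x)=E\left\{n_i\begin{pmatrix}P_{11}&0\\0&P_{11}F_i^\T PF_i+F_i^\T P_1P_1^\T F_i\end{pmatrix}\ \middle|\ x_{i1}=x\right\}.
\end{equation}
Lemma~\ref{lem:info} shows that this matrix is positive definite.

\section{Asymptotic theory}

\subsection{State the regularity conditions}

All limits are as $d\to\infty$, and $\lesssim$ denotes inequality up to a constant that does not depend on $d$ or $K$. We assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Cluster sizes.} The $n_i\ge1$ are independent, identically distributed and bounded, with $\pr(n_i\ge2)>0$.
\item \emph{Design.} Given the sizes, the $x_{ij}$ are independent draws from a distribution $P_X$ with a positive continuous density $p$ on $[0,1]$.
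\item \emph{True parameter.} Model \eqref{eq:model} holds with $1\le K_0<\infty$ and $\sigma_0>0$. The functions $m,f_1,\ldots,f_{K_0}$ lie in $H^2$, and $f_1,\ldots,f_{K_0}$ are linearly independent.
\item \emph{Knots.} The largest knot spacing $\delta$ of $\mathcal S_d$ is $o(d^{-1/4})$.
\end{enumerate}
Condition A1 is Ogden's, and A2 strengthens Ogden's condition of full support. Linear independence in A3 says only that $K_0$ is minimal. Condition A4 places no upper limit on the number of knots.

Call a real functional $\Psi$ \emph{smooth} if $\Psi(\phi_0+\xi)=\Psi(\phi_0)+\dot\Psi(\xi)+O(\|\xi\|^2)$, where $\dot\Psi$ is linear and bounded for $\|\cdot\|$, and
\begin{equation}\label{eq:density}
\dot\Psi(Tv)=\int q^\T\bar v\,dP_X+q_\sigma v_\sigma
\end{equation}
for some $(q,q_\sigma)\in\cV$. The error variance is smooth. If $p\in H^2$ and $b\in H^2$, then so are $\int mb$, $\iint C\,(b\otimes b)$, and every simple nonzero eigenvalue of $C$. So is the coefficient $\int f_kb$ of the corresponding orthogonal component, with its sign fixed locally. In the last two cases, the perturbation formula for a simple eigenvalue gives $\dot\Psi(\xi)=\iint\xi_C\,(f_k\otimes\tilde b)$ with $\tilde b$ in the span of $b,f_1,\ldots,f_{K_0}$. These examples include the spline coefficients that are the subject of Ogden's theorem.

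\subsection{Results at population level}

The first result concerns the fit with the right number of components. It allows a fixed smoothing parameter, or one chosen from the data.

\begin{theorem}\label{thm:eff}
Assume A1--A4. Let $\gamma$ be possibly data-dependent, with $\pr(c\le\gamma\le\bar\gamma_d)\to1$ for a constant $c>0$ and a sequence $\bar\gamma_d=o(d^{1/2})$. With probability tending to one, a global maximizer exists for every $K\ge K_0$. Moreover $\|\hat\phi_{K_0}-\phi_0\|_\infty\xrightarrow{p}0$, and for each smooth $\Psi$ there is $u\in\cV$ such that
\[
d^{1/2}\{\Psi(\hat\phi_{K_0})-\Psi(\phi_0)\}=d^{-1/2}\sum_{i=1}^d\dot\ell_i[Tu]+o_p(1)\xrightarrow{d}N\left\{0,\ \sup_{v\in\cV:\,Tv\ne0}\frac{\dot\Psi(Tv)^2}{\cI(Tv,Tv)}\right\}.
\]
The estimator is regular and semiparametrically efficient in the model with $K_0$ components in $H^2$.
\end{theorem}

All proofs are in Appendix~\ref{app}. From now on $\gamma$ is non-random, and we write
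\[
h=\left(\frac{\gamma}{d\sigma_0^2}\right)^{1/4},\quad a_d=(dh)^{-1/2},\quad L=\left(\frac{\sigma_0^2d^{1/2}\log d}{\gamma}\right)^{2/7},\quad \rho=(hL)^4=\left(\frac Ld\right)^{1/2}\log d.
\]
Here $h$ acts as a bandwidth and $a_d$ is the order of the pointwise standard error. The next result compares a fit with too many components to the fit that knows $K_0$.

\begin{theorem}\label{thm:surplus}
Assume A1--A4 and $d^{1/5}\lesssim\gamma=o(d^{1/2})$. Let $K$ be any data-dependent integer with $K_0\le K\le\bar K_d$, where $\bar K_d\le\infty$ is non-random, and put $\kappa=\min(\bar K_d,L)$.
\begin{enumerate}[label=(\roman*)]
\item We have
\[
\|\hat m_K-\hat m_{K_0}\|+\|\hat C_K-\hat C_{K_0}\|=o_p(a_d),\qquad \|\hat m_K-m\|+\|\hat C_K-C\|=O_p(a_d+h^2).
\]
\item If $\gamma=o(d^{3/7})$, then
\[
\|\hat\phi_K-\hat\phi_{K_0}\|_\infty=o_p\{a_d+\rho(\kappa L)^{4/7}\}.
\]
This is $o_p(a_d)$ if $\bar K_d\lesssim d^{1/80}$, and also if $\gamma\gtrsim d^{1/3}$, whatever the value of $\bar K_d$.
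\end{enumerate}
\end{theorem}

For $\gamma\asymp d^{1/5}$, part (i) gives the rate $d^{-2/5}$ with no restriction on the rank. This is the optimal rate for a single regression function with two derivatives. It follows from Weyl's inequality that, with probability tending to one, exactly $K_0$ eigenvalues of $\hat C_{n_B}$ exceed $d^{-1/5}$. If we refit with that many components, Theorem~\ref{thm:eff} applies without knowledge of $K_0$.

Informally, each true function uses about $1/h$ degrees of freedom. Surplus components survive the penalty only at frequencies below $L$, so together they use about $L^2$. For $\gamma\asymp d^{1/5}$ these numbers are $d^{7/35}$ and, up to logarithms, $d^{6/35}$.

For pointwise limits the bias must be negligible. Call $x\in(0,1)$ \emph{admissible} if, for some fixed vector $c_x$,
\[
dh^5\omega_x(h)^2\to0,\qquad\text{where}\quad \omega_x(h)^2=\frac1h\int_0^1\frac{|\bar f''(t)-c_x|^2}{(1+|t-x|/h)^4}\,dt.
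\]
If $\gamma\lesssim d^{1/5}$, every continuity point of $\bar f''$ is admissible, and so is almost every point, by Lebesgue's differentiation theorem. If $\bar f''$ is Lipschitz, as it is for cubic splines, then $\omega_x(h)\lesssim h$ and every interior point is admissible whenever $\gamma=o(d^{3/7})$.

\begin{theorem}\label{thm:point}
Assume A1--A4 and $\gamma=o(d^{3/7})$. Let $K$ be possibly data-dependent, and suppose that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $K=K_0$ and $\gamma\gtrsim1$;
\item $K_0\le K\lesssim d^{1/80}$ and $\gamma\gtrsim d^{1/5}$;
\item $K\ge K_0$ is arbitrary and $\gamma\gtrsim d^{1/3}$.
\end{enumerate}
Then, jointly for $x,x'$ in any finite set of admissible points,
\begin{align*}
(dh)^{1/2}\{\hat m_K(x)-m(x)\}&\xrightarrow{d}Z_0(x),\\
(dh)^{1/2}\{\hat C_K(x,x')-C(x,x')\}&\xrightarrow{d}f(x)^\T Z_+(x')+Z_+(x)^\T f(x').
\end{align*}
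The vectors $(Z_0(x),Z_+(x)^\T)^\T$ at distinct points are independent and normal, with mean zero and covariance matrix
\[
V(x)=\frac{3}{8\sqrt2}\,\{p(x)J(x)\}^{-3/4}.
\]
\end{theorem}

In particular, take $\gamma\asymp d^{1/5}$ and any fixed or slowly growing $K\ge K_0$. Under A1--A4 alone, the fitted covariance is then asymptotically normal at rate $d^{-2/5}$, with no asymptotic bias, at almost every pair of points.

\subsection{Results at individual level}

Let $\hat\mu_i(x)$ and $\mu_i^{\rm or}(x)$ be the conditional means of $\mu_i(x)$ given the data of cluster $i$, under $\hat\phi_K$ and $\phi_0$ respectively. Ogden's Theorem 3 shows, in a fixed basis, that their difference tends to zero. The last result gives its exact order and limit law in the present setting. Define
\begin{gather*}
\alpha=P\{Y_{ij}-m(x_{ij})\}_{j=1}^{n_i},\qquad \beta=PF_if(x),\\
\nu_0=\begin{pmatrix}1\\F_i^\T\alpha\end{pmatrix},\qquad \nu_j=\alpha_j\begin{pmatrix}0\\f(x)-F_i^\T\beta\end{pmatrix}-\beta_j\nu_0\quad(j=1,\ldots,n_i).
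\end{gather*}

\begin{theorem}\label{thm:traj}
Under the conditions of Theorem~\ref{thm:point}, suppose that $x$ and almost every other point are admissible. For fixed $i$, let $\tau_i^2=\nu_0^\T V(x)\nu_0+\sum_j\nu_j^\T V(x_{ij})\nu_j$, which is positive. Then
\[
(dh)^{1/2}\{\hat\mu_i(x)-\mu_i^{\rm or}(x)\}/\tau_i\xrightarrow{d}N(0,1).
\]
\end{theorem}

\section{Discussion}

The penalty does more than smooth. Its scaling by $\sigma^2$ rules out degenerate maximizers, and its action on surplus components makes it safe to overstate $K$ when estimating the mean and covariance functions. For inference at the parametric rate we have used a consistent choice of $K$.

Several questions remain. We do not claim that the exponents $1/80$, $1/3$ and $3/7$ are sharp. We have not shown that Ogden's marginal-likelihood choice of $\gamma$ falls in the range of Theorem~\ref{thm:eff}, or that a numerical optimizer finds the global maximum. Non-normal responses, infinite rank and unbounded cluster sizes are not covered.

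\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Belinsky, E. S. (1998). Estimates of entropy numbers and Gaussian measures for classes of functions with bounded mixed derivative. \emph{J. Approx. Theory} 93.
\item Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73.
\item Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.
\item Cheng, G. and Shang, Z. (2015). Joint asymptotics for semi-nonparametric regression models with partially linear structure. \emph{Ann. Statist.} 43.
\item Choi, J., Kwon, H. and Liao, Y. (2023). Inference for low-rank models without estimating the rank. arXiv:2311.16440.
\item Genovese, C. R. and Wasserman, L. (2000). Rates of convergence for the Gaussian mixture sieve. \emph{Ann. Statist.} 28.
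\item Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \emph{Ann. Statist.} 34.
\item He, S., Huang, J. Z. and He, K. (2024). Penalized spline estimation of principal components for sparse functional data: rates of convergence. arXiv:2402.05438.
\item James, G. M., Hastie, T. J. and Sugar, C. A. (2000). Principal component models for sparse functional data. \emph{Biometrika} 87.
\item Mammen, E. and van de Geer, S. (1997). Penalized quasi-likelihood estimation in partial linear models. \emph{Ann. Statist.} 25.
\item Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83.
\item Ogden, H. (2024). Adaptively-structured mixed models for simple clustered data. arXiv:2401.11827.
\item Paul, D. and Peng, J. (2009). Consistency of restricted maximum likelihood estimators of principal components. \emph{Ann. Statist.} 37.
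\item Schultz, M. H. (1973). \emph{Spline Analysis}. Prentice-Hall.
\item Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \emph{J. Amer. Statist. Assoc.} 82.
\item Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. \emph{Ann. Statist.} 41.
\item Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. \emph{Ann. Statist.} 12.
\item Tropp, J. A. (2015). The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wong, R. K. W. and Zhang, X. (2019). Nonparametric operator-regularized covariance function estimation for functional data. \emph{Comput. Statist. Data Anal.} 131.
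\item Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
\item Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \emph{Ann. Statist.} 44.
\item Zhou, H., Wei, D. and Yao, F. (2025). Theory of functional principal component analysis for discretely observed data. arXiv:2209.08768.
\end{list}}

\appendix
\section{Proofs}\label{app}

\subsection{Notation and known results}

The route to efficiency is that of Mammen and van de Geer (1997). The linear approximation behind Theorems~\ref{thm:surplus} and~\ref{thm:point} is a Bahadur representation in the sense of Shang and Cheng (2013) and Cheng and Shang (2015). The main new steps are Lemmas~\ref{lem:prior}, \ref{lem:score} and~\ref{lem:surplus}.

Let $\Lambda$ denote a fixed power of $\log d$, which may change between occurrences. Let $\cV_d=\mathcal S_d^{1+K_0}\times\mathbb R$ and $S(\zeta)=d^{-1}\sum_i\dot\ell_i[\zeta]$. Put $\|g\|_t^2=\|g\|^2+t^4w(g)$. For $v\in\cV$, norms include $v_\sigma$, while $w$ acts on $\bar v$ only. We use the following facts. Their constants do not depend on the number of coordinates of $g$.

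\begin{enumerate}[label=(F\arabic*)]
\item For $0<t\le1$,
\[
t\|g\|_\infty^2+t^2\|g'\|^2+t^3\|g'\|_\infty^2\lesssim\|g\|_t^2,
\]
and the same holds on any interval of length comparable to $t$. Also $\|\,|g|^2\|_{H^2}\lesssim\|g\|_\infty\|g\|_{H^2}$. To see this, extend $g$ by reflection to a compactly supported function, and integrate by parts to get $\int|g'|^4\le3\|g\|_\infty\int|g'|^2|g''|$.

\item Let $Qg\in\mathcal S_d$ interpolate $g$ at the knots and $g'$ at $0$ and $1$. Then $w(Qg)\le w(g)$ and $\|g-Qg\|_\delta\lesssim\delta^s\|g^{(s)}\|$ for $s=2,3,4$ (Schultz, 1973, Chapter 4). Hence $\|g-Qg\|_h\lesssim h^2\delta^{s-2}\|g^{(s)}\|$ if $\delta\le h$. We let $Q$ leave $v_\sigma$ unchanged. By A4, $\delta=o(h)$ whenever $\gamma\gtrsim1$.

\item In the supremum norm, the logarithm of the $u$-covering number of the unit ball is $O(u^{-1/2})$ for $H^2$ (Birman and Solomyak, 1967). For the Hilbert tensor product $H^2\otimes H^2$ it is $O\{u^{-1/2}\log^c(2/u)\}$ for some $c$ (Belinsky, 1998, after periodic extension).

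\item Let $\mathbb G_d$ be the empirical process of the clusters, and let $j(t)=\int_0^t\{1+\log N_{[\,]}(u)\}^{1/2}du$ be the bracketing integral of a class. For a class of functions whose envelope has $L^2$ norm $t$, with $L^2$ brackets, $E\sup|\mathbb G_d|\lesssim j(t)$ (van der Vaart, 1998, Corollary 19.35). Next let $p_\theta$ be the density of one cluster, let $H(\theta)$ be its Hellinger distance from the true density $p_0$, and put $l_\theta=\log\{(p_\theta+p_0)/(2p_0)\}$. Then $El_\theta\le-cH(\theta)^2$. Over a class with $H\le t$, with Hellinger brackets for the densities,
\[
E\sup|\mathbb G_dl_\theta|\lesssim j(t)\{1+j(t)/(t^2d^{1/2})\}
\]
(van der Vaart and Wellner, 1996, Theorem 3.4.4).

\item For independent centred symmetric random matrices $X_i$ of size $n\ge2$, in operator norm (Tropp, 2015, Theorem I),
\[
E\Big\|\sum_iX_i\Big\|\lesssim\Big(\log n\,\Big\|\sum_iEX_i^2\Big\|\Big)^{1/2}+\log n\,\big(E\max_i\|X_i\|^2\big)^{1/2}.
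\]
\end{enumerate}

A triple $\xi$ perturbs the mean of $Y_i$ by a vector $\xi_{m,i}$ and its covariance by a matrix $\xi_{\Sigma,i}$. Then $\cI(\xi,\zeta)=E\langle\xi,\zeta\rangle_i$, where
\[
\langle\xi,\zeta\rangle_i=\xi_{m,i}^\T P\zeta_{m,i}+\tfrac12\tr(P\xi_{\Sigma,i}P\zeta_{\Sigma,i}).
\]
The eigenvalues of $P$ are bounded above and away from zero, so A1 and A2 give
\begin{equation}\label{eq:equiv}
\cI(\xi,\xi)\asymp\|\xi_m\|^2+\|\xi_C\|^2+\int\{\xi_C(x,x)+\xi_\sigma\}^2dx.
\end{equation}
Let $\dot\ell_i(\xi)[\zeta]$ be the score at $\phi_0+\xi$. For $\|\xi\|_\infty$ and $\|\xi'\|_\infty$ below a small constant, differentiating the normal log-density gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
|\dot\ell_i(\xi)[\zeta]-\dot\ell_i(\xi')[\zeta]|&\lesssim(1+|Y_i|^2)\|\xi-\xi'\|_\infty\|\zeta\|_\infty,\\
|E\dot\ell_i(\xi)[\zeta]+\cI(\xi,\zeta)|&\lesssim\cI(\xi,\xi)\|\zeta\|_\infty.
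\end{aligned}
\end{equation}
Also $|\dot\ell_i[\zeta]|\lesssim(1+|Y_i|^2)\langle\zeta,\zeta\rangle_i^{1/2}$. By F1, the centred functional $v\mapsto\dot\ell_i[Tv]$ therefore has norm $\lesssim(1+|Y_i|^2)h^{-1/2}$ on the Hilbert space $(\cV,\|\cdot\|_h)$. Hence
\begin{equation}\label{eq:S}
\sup_{\|v\|_h\le1}|S(Tv)|=O_p(a_d).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:eff}}

We first confine the maximizer to a set of polynomial size.

\begin{lemma}\label{lem:prior}
Fix $c,c_1>0$. There is $B$ such that, with probability tending to one, the following holds for all $K$ and all $\gamma\ge c$. Every $\theta$ with $\ell_p(\theta)\ge-c_1d$ has $d^{-4}\le\sigma\le B$ and $\|g_0\|_{H^2}+\|g\|_{H^2}\le d^B$.
\end{lemma}

\begin{proof}
Let $e_i$ and $\Sigma_i$ be the residual and covariance of cluster $i$ under $\theta$. By hypothesis,
\begin{equation}\label{eq:level}
\sum_i(\log\det\Sigma_i+e_i^\T\Sigma_i^{-1}e_i)+cw_E/\sigma^2\lesssim d.
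\end{equation}
Put $l=1+\max(0,-\log\sigma)$ and $\varrho^2=\sigma^2+w_E$. Since $\Sigma_i\ge\sigma^2I$, we obtain
\[
\sigma\lesssim1,\qquad \varrho^2\lesssim\sigma^2dl,\qquad \sum_ie_i^\T\Sigma_i^{-1}e_i\lesssim dl.
\]
Split $g_0$ and $g$ into their linear Taylor polynomials at $0$ and remainders, which have Euclidean norm at most $\varrho$. Let $b\in\mathbb R^2$ and $U\in\mathbb R^{2\times K}$ be the coefficients of the linear parts. Let $\Omega=UU^\T$, with eigenvalues $\omega_1\ge\omega_2$, and let $X_i$ have rows $(1,x_{ij})$. Then
\begin{equation}\label{eq:sandwich}
|e_i-Y_i+X_ib|\lesssim\varrho,\qquad \tfrac12X_i\Omega X_i^\T-c_2\varrho^2I\le\Sigma_i\le2X_i\Omega X_i^\T+c_2\varrho^2I.
\end{equation}

Suppose that $\sigma<d^{-4}$. Then $d^6\varrho^2l\to0$ uniformly. We derive a contradiction in three cases, using $e_i^\T\Sigma_i^{-1}e_i\ge(a^\T e_i)^2/a^\T\Sigma_ia$. In the first two cases the constants are random, but do not depend on $d$ or $\theta$.

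First, suppose that $\pr(n_i\ge3)>0$. Take the first such cluster and a unit vector $a$, depending only on $X_i$, with $a^\T X_i=0$. Almost surely $a^\T Y_i\ne0$, so $e_i^\T\Sigma_i^{-1}e_i\gtrsim\varrho^{-2}$. This is of larger order than $dl$.

In the other cases all $n_i\le2$. For clusters of size two put $z_i=X_i^{-1}Y_i$. Second, suppose that $\omega_2\le d^5\varrho^2$, and let $\nu$ be the corresponding unit eigenvector. The first three $z_i$ are almost surely not collinear, so for one of them $|\nu^\T(z_i-b)|\gtrsim1$. With $a=X_i^{-\T}\nu$ we get $e_i^\T\Sigma_i^{-1}e_i\gtrsim(d^5\varrho^2)^{-1}$, again of larger order than $dl$.

Third, suppose that $\omega_2>d^5\varrho^2$. With probability tending to one, all pairs have $|x_{i1}-x_{i2}|\ge d^{-2}$. Then $X_i\Omega X_i^\T\gtrsim d\varrho^2I$, so $\Sigma_i$ lies between $1/4$ and $4$ times $X_i\Omega X_i^\T$. Let $d_2\asymp d$ be the number of pairs, and let $s_1\ge s_2$ be the eigenvalues of $\sum(z_i-\bar z)(z_i-\bar z)^\T$. We have
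\[
\sum(z_i-b)^\T\Omega^{-1}(z_i-b)\ge s_1/\omega_1+s_2/\omega_2,
\]
and $\log|x_{i1}-x_{i2}|$ is integrable. So the left side of \eqref{eq:level} is at least
\[
d_2\log\omega_1+\frac{s_1}{8\omega_1}+d\log\omega_2+\frac{s_2}{8\omega_2}-O(d)\ge d_2\log\frac{s_1}{8d_2}+d\log\frac{s_2}{8d}-O(d).
\]
The law of $z_i$ is not carried by a line. Its slope coordinate has infinite variance, because $E(x_{i1}-x_{i2})^{-2}=\infty$. The law of large numbers, applied to truncated differences of the $z_i$, gives $s_2\gtrsim d$ and $s_1/d\to\infty$. This contradicts \eqref{eq:level}.

Thus $\sigma\ge d^{-4}$, so $\varrho^2\lesssim d\log d$ and each $\log\det\Sigma_i\gtrsim-\log d$. We have $(1,x)\Omega(1,x)^\T\gtrsim\omega_1$ throughout $[0,1/4]$ or throughout $[3/4,1]$, and each of these intervals contains a positive fraction of the $x_{i1}$. Hence \eqref{eq:level} and \eqref{eq:sandwich} give $\log\omega_1\lesssim\log d$. All $\Sigma_i$, and then all $e_i$, are therefore polynomially bounded. So is $b$, by \eqref{eq:sandwich} for the first cluster with $n_i\ge2$.
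\end{proof}

Let $\theta_*=(Qm,Qf,\sigma_0^2)$, padded with zero components. By F2, its log-likelihood ratio against the truth has mean and variance $O(d\delta^4)=o(1)$, and $w_E(\theta_*)\lesssim1$. Thus, for some $c_1$, with probability tending to one, $\ell_p(\theta_*)\ge-c_1d$ for all $\gamma\le d$. Lemma~\ref{lem:prior} and continuity show that a maximizer exists for every $K\ge K_0$.

For non-random $\gamma=o(d^{1/2})$, we distinguish two regimes:
\[
\begin{array}{llll}
\text{(I)}&K=K_0,&\gamma\gtrsim1,&\varepsilon^2=h^4+(dh)^{-1};\\
\text{(II)}&K\ge K_0\text{ arbitrary},&\gamma\gtrsim d^{1/5},&\varepsilon^2=h^4+\Lambda d^{-4/5}.
\end{array}
\]
The power of $\log d$ in (II) is taken sufficiently large. Put $R=\varepsilon/h^2\ge1$. In both regimes $\varepsilon^2=o(d^{-1/2})$, $\varepsilon\lesssim h^{3/2}$ and $\varepsilon R^2\to0$. In (II), $R\lesssim\Lambda$.

\begin{lemma}\label{lem:rate}
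In either regime, let $\hat\theta$ maximize the criterion with a possibly random smoothing parameter $\hat\gamma\in[\gamma,d]$. Then
\[
H(\hat\theta)^2+\hat\gamma w_E(\hat\theta)/(d\hat\sigma^2)=O_p(\varepsilon^2+\hat\gamma/d).
\]
\end{lemma}

\begin{proof}
Consider the candidates that satisfy the bounds of Lemma~\ref{lem:prior} and have $w_E/\sigma^2\le r^2$, where $r\ge1$. Cover $\log\sigma$ to accuracy $u\le1$. In (I), cover each function uniformly to accuracy $u\sigma$.

In (II), first rotate $g$ so that its linear part lies in the first two coordinates. Cover these two coordinates and $g_0$ to accuracy $u\sigma$. The other coordinates contribute a kernel of norm $O(r^2\sigma^2)$ in $H^2\otimes H^2$, which we cover to accuracy $u\sigma^2$. This cover serves all $K$ at once. By F3, the logarithm of the number of cells is at most a constant times
\[
\log(d/u)+(r/u)^{1/2}\quad\text{in (I)},\qquad \log(d/u)+(r^2/u)^{1/2}\log^c(2r^2/u)\quad\text{in (II)}.
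\]

For matrices $U,U'$ we have $UU^\T\le(1+u)U'U'^\T+(1+1/u)\|U-U'\|^2I$. So, for every design, two candidates in one cell have covariances within a factor $1+O(u)$ of each other and standardized means within $O(u)$. For small $u$, the densities in a cell therefore lie between $(1\mp c_3u)$ times the normal densities with the mean of one member and $(1\mp c_3u)$ times its covariance, as in Genovese and Wasserman (2000). This bracket has Hellinger size $O(u)$.

Put $\Delta(\theta)^2=H(\theta)^2+\gamma w_E/(d\sigma^2)$. On $\{\Delta\le t\}$, with $t\ge\varepsilon$, we may take $r\asymp t/h^2$, and only polynomially large $t$ are needed. The bracketing integral $j(t)$ is at most a constant times
\[
h^{-1/2}\max(t,t^{5/4})\quad\text{in (I)},\qquad \Lambda h^{-1}\max(t^{5/4},t^{3/2})\quad\text{in (II)}.
\]
In both cases $j(t)\lesssim(d\varepsilon)^{1/2}t^{3/2}$. Apply F4 and Markov's inequality at $t=2^k\varepsilon$ and sum the resulting bounds, which are $O(2^{-k/2})$. For any fixed $c'>0$, this gives
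\[
d^{-1/2}|\mathbb G_dl_\theta|\le c'\Delta(\theta)^2+O_p(\varepsilon^2)
\]
uniformly in $\theta$. Finally, $\ell_p(\hat\theta)\ge\ell_p(\theta_*)$ and $2l_\theta\ge\log(p_\theta/p_0)$ give
\[
cH(\hat\theta)^2+\hat\gamma w_E(\hat\theta)/(4d\hat\sigma^2)\le d^{-1/2}\mathbb G_dl_{\hat\theta}+O_p(\hat\gamma/d).
\]
Taking $c'$ small proves the lemma.
\end{proof}

The next lemma separates the true components from the surplus ones. Let $\sk(v)$ be the skew-symmetric part of $\int v_+f^\T dP_X$.

\begin{lemma}\label{lem:split}
Let $\theta$ have $K\ge K_0$ components, $H(\theta)\le\varepsilon_1$ and $w_E(\theta)\le R_1^2$, where $R_1\ge1$ and $\varepsilon_1R_1^2$ is sufficiently small. Then $\xi=(g_0,g\otimes g,\sigma^2)-\phi_0$ satisfies $\|\xi\|_\infty^2\lesssim\varepsilon_1R_1^2$ and $\cI(\xi,\xi)\lesssim\varepsilon_1^2$. After a rotation, $g=(f+v_+,G)$ and
\begin{equation}\label{eq:split}
\xi=Tv+v_+\otimes v_++\Gamma,\qquad \Gamma=G\otimes G,\qquad \sk(v)=0,\qquad \int Gf^\T dP_X=0,
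\end{equation}
where $\|\bar v\|+\|\Gamma\|\lesssim\varepsilon_1$, $\|\bar v\|_{H^2}+\|G\|_{H^2}\lesssim R_1$ and $|v_\sigma|\lesssim\varepsilon_1+\|G\|^2$.
\end{lemma}

\begin{proof}
The formula for the Hellinger affinity of two normal laws gives $H(\theta)^2\gtrsim E\min(1,\langle\xi,\xi\rangle_i)$. So the three integrals in \eqref{eq:equiv}, with their integrands truncated at one, are $O(\varepsilon_1^2)$. In particular $g_0$ and $|g|$ are bounded on a set of measure $1/2$. Their linear parts are then $O(R_1)$, so $\|g_0\|_{H^2}+\|g\|_{H^2}\lesssim R_1$.

It follows that $\xi_m$ and $\xi_C$ are Lipschitz with constant $O(R_1^2)$. If either, viewed as a function on $[0,1]^2$, reaches absolute value $s\le1$, it exceeds $s/2$ on an area $\gtrsim(s/R_1^2)^2$. Hence $s^2\lesssim\varepsilon_1R_1^2$. The third integral now bounds $\xi_\sigma$. The truncation is therefore inactive, and the first two claims follow.

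Take a polar decomposition $\int gf^\T dP_X=UM$, where $U$ has orthonormal columns and $M$ is symmetric and non-negative definite. Put $f+v_+=U^\T g$, and let $G$ be the coordinates of $g$ in the orthogonal complement of the columns of $U$. This gives \eqref{eq:split}. With $M_0=\int ff^\T dP_X$, which is positive definite,
\begin{align*}
M^2&=M_0^2+\iint f(x)\xi_C(x,x')f(x')^\T dP_X(x)\,dP_X(x'),\\
M\{f(x)+v_+(x)\}&=M_0f(x)+\int\xi_C(x,x')f(x')\,dP_X(x').
\end{align*}
So $M=M_0+O(\varepsilon_1)$ and $\|v_+\|\lesssim\varepsilon_1$. Then \eqref{eq:split} gives $\|\Gamma\|\lesssim\varepsilon_1$. Integrating $\xi_C(x,x)+\xi_\sigma$ gives the bound on $v_\sigma$.
\end{proof}

The information vanishes on rotations, that is, on $v=(0,\Omega f,0)$ with $\Omega$ skew-symmetric. We therefore define
\[
A(u,v)=\cI(Tu,Tv)+\tr\{\sk(u)^\T\sk(v)\},\qquad A_h(u,v)=A(u,v)+h^4w(u,v).
\]
We say that the functional on the right of \eqref{eq:density} has \emph{density} $(q,q_\sigma)$.

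\begin{lemma}\label{lem:info}
\begin{enumerate}[label=(\roman*)]
\item $A(v,v)\asymp\|v\|^2$ for all square-integrable $v$. The matrices $J(x)$ are uniformly positive definite, and $J$ and $J^{-1}$ have entries in $H^2$.
\item $A(u,v)=\int\bar u^\T J\bar v\,dP_X+N(u,v)$, where $N(u,\cdot)$ has a density whose norm in $\cV$ is $\lesssim\int|\bar u|+|u_\sigma|$.
\item For square-integrable $(q,q_\sigma)$, there is a unique $u$ such that $A(u,\cdot)$ has this density. It satisfies
\[
\|u-(J^{-1}q,0)\|_{H^2}\lesssim\int|q|+|q_\sigma|.
\]
If the functional vanishes on rotations, then $\sk(u)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $U=\int v_+f^\T dP_X$, the squared norm of $f\otimes v_++v_+\otimes f$ in $L^2(P_X\times P_X)$ is
\[
2\int v_+^\T M_0v_+\,dP_X+2\tr(U^2).
\]
Since $\tr(U^2)\ge-\tr\{\sk(v)^\T\sk(v)\}$, \eqref{eq:equiv} gives $\|\bar v\|^2\lesssim A(v,v)$. Its last term then bounds $v_\sigma$. The upper bound is immediate.

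The perturbation of cluster $i$ caused by $Tv$ is $\sum_jD_j\bar v(x_{ij})+(0,v_\sigma I)$, where
\[
D_ja=\big(a_0\iota_j,\ \iota_ja_+^\T F_i^\T+F_ia_+\iota_j^\T\big)
\]
and $\iota_j$ is the $j$th unit vector. Expanding the trace shows that $a^\T J(x)a=E(n_i\langle D_1a,D_1a\rangle_i\mid x_{i1}=x)$. The first entry of the mean and the $(1,2)$ entry of the covariance show that this is $\gtrsim a_0^2+a_+^\T M_0a_+$. All coefficients of $D_j$ and $\langle\cdot,\cdot\rangle_i$ are smooth functions of the values $f(x_{ij})$. As functions of one covariate they are thus bounded in $H^2$, uniformly in the other covariates. This gives the claims about $J$.

(ii) The terms pairing $\bar u(x_{ij})$ with $\bar v(x_{ij})$ sum to $\int\bar u^\T J\bar v\,dP_X$. In every other term containing $\bar v(x_{ij})$, the function $\bar u$ is either absent or integrated over a different covariate. The bound follows from the last observation in (i). The terms in $v_\sigma$ and $\sk(v)$ are immediate.

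(iii) Existence and uniqueness follow from (i). Put $u_1=(J^{-1}q,0)$ and $u_2=u-u_1$. Then $A(u_2,v)=q_\sigma v_\sigma-N(u_1,v)$, so $\|u_2\|\lesssim\int|q|+|q_\sigma|$. Also $-J\bar u_2$ is the function part of the density of $N(u,\cdot)$, so (ii) gives the bound in $H^2$. Finally, $\Omega\mapsto\sk(0,\Omega f,0)=(\Omega M_0+M_0\Omega)/2$ is a bijection of the skew-symmetric matrices. Testing against rotations therefore gives $\sk(u)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Apply Lemma~\ref{lem:rate} in regime (I), with the constant $c$ as the lower bound for the smoothing parameter. With $\varepsilon_1^2=d^{-3/4}+\bar\gamma_d/d=o(d^{-1/2})$, this gives
\[
H(\hat\theta)^2+\gamma w_E(\hat\theta)/d=O_p(\varepsilon_1^2),\qquad w_E(\hat\theta)=O_p(d^{1/4}).
\]
Lemma~\ref{lem:split} applies with $R_1\asymp d^{1/8}$ and no surplus components. It gives uniform consistency and a vector $\hat v$ with $\|\hat v\|=O_p(\varepsilon_1)$. By F1, $\|\hat v\|_\infty=O_p(\varepsilon_1^{3/4}R_1^{1/4})=O_p(d^{-5/32})$.

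By Lemma~\ref{lem:info}(iii), there is $u\in\cV$ with $\dot\Psi(Tv)=A(u,v)=\cI(Tu,Tv)$ for all $v$. Differentiate $\ell_p/d$ at the rotated maximizer in the direction $Qu$. The penalty contributes $O_p[\gamma\{1+w_E(\hat\theta)\}/d]=O_p(\varepsilon_1^2)$. The likelihood contributes $S(TQu)$ plus the sample mean of
\begin{equation}\label{eq:diff}
\dot\ell_i(\hat\xi)[Tv+\hat v_+\otimes v_++v_+\otimes\hat v_+]-\dot\ell_i[Tv],
\end{equation}
with $v=Qu$ and $\hat\xi=\hat\phi_{K_0}-\phi_0$.

By \eqref{eq:taylor} and \eqref{eq:split}, the expectation of \eqref{eq:diff}, with the estimate held fixed, is $-A(\hat v,Qu)+O_p(\varepsilon_1^2)$. As $\hat v$ ranges over the set just described, the functions \eqref{eq:diff} vanish at $\hat v=0$ and are Lipschitz in $\hat v$ for the supremum norm, with constant $O(1+|Y_i|^2)$. By F3, their bracketing integral is $O\{R_1^{1/4}(d^{-5/32})^{3/4}\}=o(1)$. By F4, the centred sample mean is $o_p(d^{-1/2})$.

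Since $\|u-Qu\|=o(d^{-1/2})$, we conclude that $A(\hat v,u)=S(Tu)+o_p(d^{-1/2})$. Also $\Psi(\hat\phi_{K_0})-\Psi(\phi_0)=A(\hat v,u)+O_p(\varepsilon_1^2)$, which proves the expansion. The limiting variance $\cI(Tu,Tu)$ equals the stated supremum by the Cauchy--Schwarz inequality.

The paths $(\bar f+t\bar v,\sigma_0^2+tv_\sigma)$ are differentiable in quadratic mean, with scores $\dot\ell_i[Tv]$. The function $\dot\ell_i[Tu]$ is such a score and represents the derivative of $\Psi$, so it is the efficient influence function. An asymptotically linear estimator with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:surplus}}

Now $\gamma$ is non-random. By Lemma~\ref{lem:rate}, Lemma~\ref{lem:split} applies to the maximizer with $\varepsilon_1=O_p(\varepsilon)$ and $R_1=O_p(R)$. Write $\hat\xi$, $\hat v$, $G$ and $\Gamma$ for the resulting quantities. Projection onto discontinuous piecewise linear functions on $\lceil1/t\rceil$ equal cells has rank $O(1/t)$ and squared error $O\{t^4w(G)\}$. As $\|G\|^2$ is the trace of $\Gamma$, we have
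\begin{equation}\label{eq:trace}
\|G\|^2\lesssim t^{-1/2}\|\Gamma\|+t^4w(G)\quad(0<t\le1),\qquad \|G\|^2\le K^{1/2}\|\Gamma\|.
\end{equation}

We start by linearizing the first-order conditions. Put $r_d=h^{3/5}d^{-1/2}+\varepsilon^2=o(d^{-1/2})$.

\begin{lemma}\label{lem:foc}
In either regime, uniformly over $v\in\cV_d$,
\begin{equation}\label{eq:E1}
\cI(T\hat v+\Gamma,Tv)+h^4w(\bar f+\hat v,v)=S(Tv)+O_p(r_d)\{\|v\|_\infty+h^{3/2}w(v)^{1/2}\}.
\end{equation}
In regime (II), also
\begin{equation}\label{eq:E2}
\cI(T\hat v+\Gamma,\Gamma)+\{\tfrac12+o_p(1)\}h^4w(G)=S(\Gamma)+O_p(r_dL)\|G\|_{1/L}^2.
\end{equation}
\end{lemma}

\begin{proof}
By F1 and \eqref{eq:trace} with $t=h$, $\|\hat v\|_\infty=O_p(\varepsilon h^{-1/2})=O_p(h)$. It follows that $\|\hat\xi\|_\infty=O_p(h)$ in (I). In (II), Lemma~\ref{lem:split} gives $\|\hat\xi\|_\infty=O_p(h\Lambda)$.

Let $v$, and a scalar function $g$, range over elements with supremum norm at most $1$ and wiggliness at most $h^{-3}$. Consider the functions \eqref{eq:diff} and
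\[
\dot\ell_i(\hat\xi)[g\otimes g]-\dot\ell_i[g\otimes g],
\]
with $(\hat\xi,\hat v)$ ranging over the set allowed by these bounds and by Lemma~\ref{lem:split}. By \eqref{eq:taylor}, up to a factor $O(1+|Y_i|^2)$, these functions are bounded by $h\Lambda$, are $1$-Lipschitz in $(\hat\xi,\hat v)$, and are $h\Lambda$-Lipschitz in $v$ or $g$.

By F3, the index $(\hat\xi,\hat v)$ contributes $O\{R^{1/4}(h\Lambda)^{3/4}\}=O(\Lambda h^{5/8})$ to the bracketing integral in (I). In (II), $\hat\xi_C$ has norm $O(R^2)$ in $H^2\otimes H^2$, and the contribution is $O(\Lambda h^{3/4})$. The direction contributes $O(h\Lambda\cdot h^{-3/8})$. By F4, the centred sample means are uniformly $O_p(h^{3/5}d^{-1/2})$.

We have $|\cI(\hat v_+\otimes\hat v_+,\zeta)|\lesssim\|\hat v_+\|^2\|\zeta\|_\infty$, and the inner product of $\hat\xi$ with $\hat v_+\otimes v_++v_+\otimes\hat v_+$ is $O_p(\varepsilon^2)$. By \eqref{eq:taylor} and \eqref{eq:split}, the two expectations are therefore $-\cI(T\hat v+\Gamma,Tv)$ and $-\cI(T\hat v+\Gamma,g\otimes g)$, up to $O_p(\varepsilon^2)$.

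The derivative of the penalty, divided by $d$, in direction $v$ is
\[
(\sigma_0^2/\hat\sigma^2)h^4w(\bar f+\hat v,v)+O_p(h^4R^2)|v_\sigma|.
\]
Here $h^4R^2=\varepsilon^2$. Replacing $\sigma_0^2/\hat\sigma^2$ by one costs $O_p(\varepsilon h^{-1/2}h^4R)w(v)^{1/2}=O_p(\varepsilon^2)h^{3/2}w(v)^{1/2}$. Stationarity and homogeneity give \eqref{eq:E1}.

For \eqref{eq:E2}, differentiate along $(1+t)^{1/2}G$ at $t=0$. Since $L\lesssim1/h$, each nonzero coordinate $G_k$, divided by a constant times $L^{1/2}\|G_k\|_{1/L}$, is an allowed $g$. Summing over $k$ gives the claim.
\end{proof}

Next we remove from $\Gamma$ the part that the true components can reproduce. For any $\Gamma=G\otimes G$ with $G\in H^2$, define $\pi=\Pi\Gamma$ by $A(\pi,v)=\cI(\Gamma,Tv)$ for all $v$. The map $\Pi$ is linear and non-random. By Lemma~\ref{lem:info}(iii), $\sk(\pi)=0$, so
\begin{equation}\label{eq:orth}
\cI(\Gamma-T\pi,Tv)=0\quad\text{for all }v.
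\end{equation}
Sort the entries $\Gamma(x_{ij},x_{il})$ by how many of their arguments are the covariate at which $\bar v$ is evaluated. As in Lemma~\ref{lem:info}(ii), the density of $\cI(\Gamma,T\cdot)$ then has
\[
q=b_2|G|^2+\sum_kb_{1k}G_k+b_0,
\]
with $\|b_2\|_{H^2}\lesssim1$, $\|b_{1k}\|_{H^2}\lesssim\|G_k\|$ and $\|b_0\|_{H^2}+|q_\sigma|\lesssim\|G\|^2$. Lemma~\ref{lem:info}(iii) and F1 give
\begin{equation}\label{eq:pi}
|\bar\pi(x)|+|\pi_\sigma|\lesssim|G(x)|^2+\|G\|^2,\qquad w(\pi)^{1/2}\lesssim\|G\|_\infty\|G\|_{H^2}\lesssim L^{5/2}\|G\|_{1/L}^2.
\end{equation}

\begin{lemma}\label{lem:score}
In regime (II), $|S(\Gamma-T\Pi\Gamma)|=o_p(\rho)\|G\|_{1/L}^2$, uniformly over $G\in H^2$ of any dimension.
\end{lemma}

\begin{proof}
By linearity it suffices to treat a scalar function $g$. The quadratic form
\[
X_i(g)=\dot\ell_i[g\otimes g-T\Pi(g\otimes g)]
\]
has mean zero. By \eqref{eq:pi},
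\[
|X_i(g)|\le B_i(g)=c_4(1+|Y_i|^2)\Big\{\|g\|^2+\sum_jg(x_{ij})^2\Big\}.
\]
Restrict these forms to cubic splines on $d$ equal cells, and represent them as matrices in a basis orthonormal for $\|\cdot\|_{1/L}$. By F1, $\|B_i\|\lesssim L(1+|Y_i|^2)$. We can write $X_i=B_i^{1/2}UB_i^{1/2}$ with $\|U\|\le1$, so $X_i^2\le\|B_i\|B_i$. Hence $EX_i^2\lesssim LI$, while $E\max_i\|X_i\|^2\lesssim L^2\log^2d$. By F5,
\[
\Big\|d^{-1}\sum_iX_i\Big\|=O_p\big\{(L\log d/d)^{1/2}+L\log^2d/d\big\}=o_p(\rho).
\]
A general $g$ with $\|g\|_{1/L}\le1$ is uniformly within $O(L^2d^{-3/2})$ of such a spline of bounded norm, by F1 and F2. By polarization, replacing $g$ with that spline changes $X_i(g)$ by $O\{(1+|Y_i|^2)L^{5/2}d^{-3/2}\}$. The sample mean of this error is $o_p(\rho)$.
\end{proof}

We return to the fitted $G$, and put $e^2=\cI(\Gamma-T\pi,\Gamma-T\pi)$ and $\chi=\rho(\kappa L)^{4/7}$.

\begin{lemma}\label{lem:surplus}
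In regime (II),
\[
e+h^2w(\pi)^{1/2}=o_p(\rho\kappa^{1/2}),\qquad \|\Gamma\|_\infty+\|\pi\|_\infty+h^{3/2}w(\pi)^{1/2}=o_p(\chi).
\]
\end{lemma}

\begin{proof}
Subtract \eqref{eq:E1}, at $v=Q\pi$, from \eqref{eq:E2}. By \eqref{eq:orth}, \eqref{eq:pi} and $hL\lesssim1$,
\begin{align*}
e^2+\{\tfrac12+o_p(1)\}h^4w(G)={}&S(\Gamma-T\pi)+S\{T(\pi-Q\pi)\}-\cI\{T\hat v+\Gamma,T(\pi-Q\pi)\}\\
&+h^4w(\bar f+\hat v,Q\pi)+O_p(r_dL)\|G\|_{1/L}^2.
\end{align*}
The information norm of $T\hat v+\Gamma=\hat\xi-\hat v_+\otimes\hat v_+$ is $O_p(\varepsilon)$, and $a_d\lesssim\varepsilon$. By \eqref{eq:S} and F2, the second, third and fourth terms are therefore
\[
O_p(\varepsilon h^2)w(\pi)^{1/2}=O_p(\rho RL^{-3/2})\|G\|_{1/L}^2.
\]
Now $RL^{-3/2}\to0$. Indeed $L\to\infty$, and $R\lesssim1$ when $\gamma\ge d^{1/4}$, while $R\lesssim\Lambda$ and $L\gtrsim d^{1/14}$ otherwise. Also
\[
r_dL/\rho\lesssim h^{3/5}L^{1/2}+L^{-3}+\Lambda d^{-3/10}L^{1/2}\to0.
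\]
With Lemma~\ref{lem:score}, we obtain
\begin{equation}\label{eq:basic}
e^2+h^4w(G)=o_p(\rho)\|G\|_{1/L}^2.
\end{equation}

By \eqref{eq:split}, $\Gamma$ is orthogonal to $f\otimes\pi_++\pi_+\otimes f$ in $L^2(P_X\times P_X)$. Since $\sk(\pi)=0$, \eqref{eq:equiv} and the proof of Lemma~\ref{lem:info}(i) give $\|\Gamma\|+\|\pi_+\|\lesssim e$. The last term in \eqref{eq:equiv} then shows that $D(x)=|G(x)|^2$ satisfies $\|D-\pi_\sigma\|\lesssim e$. Hence $\|D-\int D\|\lesssim e$.

By \eqref{eq:trace}, $\|G\|_{1/L}^2\lesssim\kappa^{1/2}e+L^{-4}w(G)$. Substitute this in \eqref{eq:basic}, and use $\rho L^{-4}=h^4$ to absorb the term in $w(G)$. This gives
\[
e=o_p(\rho\kappa^{1/2}),\qquad \|G\|_{1/L}^2=o_p(\rho\kappa).
\]

For the uniform bound, note that $\|\Gamma\|_\infty=\|D\|_\infty$. Applying F1 to $D-\int D$ gives
\[
\|D\|_\infty\lesssim\|G\|^2+t^{-1/2}e+t^{3/2}\|D\|_\infty^{1/2}\|G\|_{H^2},
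\]
and therefore
\[
\|D\|_\infty\lesssim\|G\|^2+t^{-1/2}e+t^3\|G\|_{H^2}^2=o_p(\rho)(\kappa+t^{-1/2}\kappa^{1/2}+t^3L^4\kappa).
\]
Take $t=\kappa^{-1/7}L^{-8/7}$. Each term in the last bracket is then at most $(\kappa L)^{4/7}$. By \eqref{eq:pi}, $\|\pi\|_\infty=o_p(\chi)$ and
\[
w(\pi)^{1/2}=o_p(\chi t^{-3/2})=o_p(\rho\kappa^{1/2}t^{-2}).
\]
The remaining claims follow because $h/t\le hL^{9/7}\lesssim\Lambda d^{27/245-1/8}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surplus}]
Let $\tilde v\in\cV_d-(\bar f,0)$ be the solution of the linear equations
\begin{equation}\label{eq:linear}
A_h(\tilde v,v)=S(Tv)-h^4w(\bar f,v),\qquad v\in\cV_d.
\end{equation}
It does not depend on $K$. By Lemma~\ref{lem:info}, $A_h(v,v)\asymp\|v\|_h^2$. Testing \eqref{eq:linear} with $v=\tilde v+(\bar f-Q\bar f,0)$, and using \eqref{eq:S} and F2, gives $\|\tilde v\|_h=O_p(a_d+h^2)$.

The vector $y=\hat v+Q\pi-\tilde v$ belongs to $\cV_d$. By \eqref{eq:E1}, \eqref{eq:linear} and F1,
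\[
A_h(y,y)=O_p(r_dh^{-1/2})\|y\|_h+A(Q\pi-\pi,y)+h^4w(Q\pi,y).
\]
Thus $\|\hat v+\pi-\tilde v\|_h\lesssim O_p(r_dh^{-1/2})+h^2w(\pi)^{1/2}$. Now
\[
\hat\phi_K-\phi_0-T\tilde v=T(\hat v+\pi-\tilde v)+(\Gamma-T\pi)+\hat v_+\otimes\hat v_+.
\]
By Lemma~\ref{lem:surplus}, the mean and covariance parts have $L^2$ norm $O_p(r_dh^{-1/2})+o_p(\rho L^{1/2})$. This is $o_p(a_d)$, because $r_d=o(d^{-1/2})$ and $\rho^2L/a_d^2\lesssim\Lambda(d/\gamma^9)^{1/28}\to0$. Applying this to both $K$ and $K_0$ proves (i).

Similarly, F1, Lemma~\ref{lem:surplus} and $\|\hat v\|_\infty^2=O_p(\varepsilon^2/h)$ give
\begin{equation}\label{eq:bahadur}
\|\hat\phi_K-\phi_0-T\tilde v\|_\infty=O_p(r_d/h)+o_p(\chi).
\end{equation}
In regime (I) we have $G=0$ and $\pi=0$, and \eqref{eq:bahadur} holds without its last term. If $\gamma=o(d^{3/7})$, then $dh^7\to0$, and $r_d/h=o(a_d)$ in both regimes. This proves the bound in (ii). Finally,
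\[
\chi^2/a_d^2=\kappa^{8/7}L^{15/7}h\log^2d\lesssim\Lambda\kappa^{8/7}(d^{11}/\gamma^{71})^{1/196}.
\]
If $\kappa\lesssim d^{1/80}$ and $\gamma\gtrsim d^{1/5}$, this is $O(\Lambda d^{1/70-4/245})=o(1)$. For any $\kappa\le L$ it is $O\{\Lambda(d^{43}/\gamma^{135})^{1/196}\}$, which is $o(1)$ if $\gamma\gtrsim d^{1/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:point}}

\begin{proof}
In each of (a)--(c), the right side of \eqref{eq:bahadur} is $o_p(a_d)$. It therefore suffices to find the limit of $\tilde v$ at admissible points. Write $\tilde v=b_d+z$. Here $z\in\cV_d$ solves $A_h(z,v)=S(Tv)$ on $\cV_d$, and $b_d$ is non-random. Fix an admissible $x$ and a vector $a$, and define $k\in\cV$ by $A_h(k,v)=a^\T\bar v(x)$ for all $v\in\cV$.

\emph{The bias is negligible.} Let $b\in\cV$ solve $A_h(b,v)=-h^4w(\bar f,v)$ on all of $\cV$, so that $\|b\|_h\lesssim h^2$. Testing with smooth compactly supported functions gives $h^4\|(\bar f+\bar b)^{(4)}\|\lesssim\|b\|$. Since $(\bar f,0)+b_d$ is the $A_h$-projection of $(\bar f,0)+b$ onto $\cV_d$, F2 gives $\|b_d-b\|_h\lesssim\delta^2$. By F1 and A4, $\|b_d-b\|_\infty=o(a_d)$. It remains to bound $a^\T\bar b(x)=-h^4w(\bar f,k)$.

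Let $k_1$, with zero variance coordinate, solve the local equation
\[
\int k_1^\T J\bar v\,dP_X+h^4w(k_1,v)=a^\T\bar v(x),\qquad v\in\cV.
\]
By F1, $\|k_1\|_h\lesssim h^{-1/2}$ and $|k_1(x)|\lesssim h^{-1}$. We localize $k_1$ by a weighted energy estimate, a standard device for elliptic equations. Let $W(t)=1+\eta^2(t-x)^2/h^2$ with $0<\eta\le1$, so that $|W'|\le\eta W/h$ and $|W''|\le2\eta^2W/h^2$. Applying F1 on intervals of length comparable to $h$ gives
\[
h^2\|Wk_1'\|^2\lesssim\mathcal E,\qquad\text{where}\quad\mathcal E=\|Wk_1\|^2+h^4\|Wk_1''\|^2.
\]
Test the local equation with $\bar v=W^2k_1$. The terms containing a derivative of $W$ are $O(\eta\mathcal E)$. For a small fixed $\eta$, it follows that $\mathcal E\lesssim h^{-1}$.

Consequently $\int|k_1|\le\|W^{-1}\|\,\|Wk_1\|\lesssim1$. Near the endpoints $W\gtrsim h^{-2}$, so F1 gives $|k_1'(0)|+|k_1'(1)|\lesssim1$. Hence
\[
h^4|w(\bar f,k_1)|\le h^4\|(\bar f''-c_x)/W\|\,\|Wk_1''\|+h^4|c_x^\T\{k_1'(1)-k_1'(0)\}|\lesssim h^2\omega_x(h)+h^4.
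\]

The difference $k_2=k-k_1$ satisfies $A_h(k_2,\cdot)=-N(k_1,\cdot)$. By Lemma~\ref{lem:info}, the right side equals $A(u,\cdot)$ for some $u$ with $\|u\|_{H^2}\lesssim1$. Then $A_h(k_2-u,\cdot)=-h^4w(u,\cdot)$, so $w(k_2-u)\le w(u)$ and $w(k_2)\lesssim1$. Altogether, $|\bar b(x)|\lesssim h^2\omega_x(h)+h^4=o(a_d)$.

\emph{The variance converges.} We have $a^\T\bar z(x)=S(Tk_d)$, where $k_d$ is the $A_h$-projection of $k$ onto $\cV_d$. Put $B=p(x)J(x)$. Let $\mathcal K$ be the matrix function with Fourier transform $(B+s^4I)^{-1}$, a matrix version of the kernel of Silverman (1984). It solves $\mathcal K^{(4)}+B\mathcal K=\delta_0I$, where $\delta_0$ is the Dirac mass, and it decays exponentially along with its first three derivatives.

Put $k_*(t)=h^{-1}\mathcal K\{(t-x)/h\}a$, with zero variance coordinate. Integration by parts gives
\[
A_h(k_*,v)-a^\T\bar v(x)=\int k_*^\T(pJ-B)\bar v\,dt+N(k_*,v)+\text{boundary terms}.
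\]
The first term is $o(h^{-1/2})\|v\|$ by continuity of $pJ$. The second is $O(1)\|v\|$, and the boundary terms are exponentially small multiples of $\|v\|_h$. So $\|k-k_*\|_h=o(h^{-1/2})$. By F2 with $s=3$, $\|k_*-Qk_*\|_h\lesssim\delta h^{-3/2}=o(h^{-1/2})$. Hence $\|k_d-k_*\|_h=o(h^{-1/2})$. Lemma~\ref{lem:info}(ii) and Parseval's identity now give
\[
dh\operatorname{var}\{S(Tk_d)\}=h\,\cI(Tk_d,Tk_d)\to\frac1{2\pi}\int_{-\infty}^\infty a^\T B(B+s^4I)^{-2}a\,ds=a^\T V(x)a,
\]
since $\int(1+s^4)^{-2}ds=3\pi/(4\sqrt2)$. For two distinct points, the same calculation and the decay of $\mathcal K$ show that the scaled covariance tends to zero.

\emph{The limit is normal.} By F1, $\|k_d\|_\infty\lesssim h^{-1}$, and $\|k_d\|^2\lesssim h^{-1}$. So $E(\dot\ell_i[Tk_d]^4)\lesssim h^{-3}$. The fourth moments of the summands of $(dh)^{1/2}S(Tk_d)$ therefore sum to $O\{(dh)^{-1}\}=o(1)$. Lyapunov's theorem and the Cram\'er--Wold device complete the proof.
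\end{proof}

\subsection{Proof of Theorem~\ref{thm:traj}}

\begin{proof}
We first check that the error variance does not contribute. By Lemma~\ref{lem:info}(iii), there is $u\in\cV$ with $A(u,v)=v_\sigma$ for all $v$. By \eqref{eq:linear} and F2,
\[
\tilde v_\sigma=S(TQu)-h^4w(\bar f+\tilde v,Qu)+A(\tilde v,u-Qu)=O_p\{d^{-1/2}+h^2(a_d+h^2)\}=o_p(a_d).
\]

The predictor is a smooth function of the error variance and of the values of the mean and covariance at $x,x_{i1},\ldots,x_{in_i}$. Almost surely these points are distinct and admissible. Differentiating $m(x)+f(x)^\T F_i^\T\alpha$ shows that its derivative in the direction $Tv$ is
\[
\nu_0^\T\bar v(x)+\sum_j\nu_j^\T\bar v(x_{ij})-\beta^\T\alpha\,v_\sigma.
\]

Deleting cluster $i$ from $S$ changes $\tilde v$ by $O_p\{(dh)^{-1}\}=o_p(a_d)$ in supremum norm, and makes it independent of that cluster. The proof of Theorem~\ref{thm:point} then applies conditionally on cluster $i$. It shows that $(dh)^{1/2}$ times the derivative in the direction $T\tilde v$ converges conditionally to $N(0,\tau_i^2)$. Divide by $\tau_i$ and average over cluster $i$, using dominated convergence. The result follows from \eqref{eq:bahadur} and a first-order Taylor expansion.
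\end{proof}

\end{document}
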